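# QUADRATIC OPTIMIZATION WITH POINTWISE BOUNDS ON INDEPENDENT OUTPUTS: A LINEAR RATE UNIFORM IN THE BOUNDS AND THE MESH

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilevel algorithm is given for minimum norm problems in the Sobolev space $H^r$ of an interval, under arbitrary pointwise bounds. Its subproblems have at most $3r$ unknowns. From any feasible point, one sweep through the levels reduces the excess cost by a factor depending only on $r$.

Linear quadratic control problems with state bounds of any order are then solved at a linear rate independent of the bounds and of the mesh, provided that the bounded outputs have a decoupling matrix of full row rank. This condition holds for every single output that the control affects. No interior point, strict complementarity or finite junction structure is assumed. A sweep costs $O(N\log N)$ operations on a dyadic mesh of $N$ intervals, and has infinitely many levels in continuous time. The method also applies to trend filtering of any order on equally spaced data.

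## 1. Introduction

Bounds on state variables are a principal source of difficulty in computing linear quadratic optimal controls. The model problem is

$$\min\Big\{\tfrac12\|y-g\|^2:\ a(t)\le y(t)\le b(t),\ 0\le t\le T\Big\},\qquad \|y\|^2=\int_0^T\big(y^2+(y^{(r)})^2\big)\,dt. \tag{1}$$

Here $y$ represents an output that must be differentiated $r$ times before the control appears. The number $r$ is the order of the constraint. For $r=3$, even a constant bound can be touched at infinitely many isolated times (Robbins, 1980).

Owens and Jones (1977) sought rapid convergence for constrained control problems by splitting one minimum norm problem into simpler ones. For equality constraints they proved weak convergence, and they observed that the speed depends strongly on a weight $\mu$ in the norm. For a constraint on a whole output trajectory, no fixed weight gives their unextrapolated iteration a uniform rate. Its error operator is $(I+\mu\mathcal G^*\mathcal G)^{-1}$, where the input-output map $\mathcal G$ is compact, and every power of this operator has norm one.

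Discrete equality constraints can now be treated directly (Vanroye, De Schutter and Decré, 2023). For inequalities, the closest results are the following.

* Splitting methods reuse one factorization (O'Donoghue, Stathopoulos and Boyd, 2013), but their speed depends on the conditioning of the discrete problem.
* Interior point methods for problems of small treewidth run in nearly linear time (Dong, Lee and Ye, 2021; Gu, Song and Zhang, 2025). They allow more general constraints than this paper does, with bounds that involve the size and conditioning of the feasible set.
* For $r=1$ there are direct taut string algorithms (Davies and Kovac, 2001). There are also multilevel methods, in several space dimensions, with global rate estimates depending on the number of levels (Tai, 2003; Badea, 2006, 2014).
* For plate problems, corresponding to $r=2$, one-level and two-level methods have been analysed (Park, 2024).

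This paper proves that a multilevel method for (1) has a global linear rate depending on $r$ alone (Theorem 1). To my knowledge, no such rate was previously available for $r\ge2$ with subproblems of bounded dimension.

The result extends to control problems whose bounded outputs satisfy the rank condition of section 3.2. That condition excludes, for example, simultaneous bounds on the position and the velocity of a single-input plant. Section 4.3 shows why a restriction is needed.

The main step is to approximate a function by local splines that lie between zero and that function, with constants independent of its sign changes. This is related to intertwining approximation (Hu, Kopotun and Yu, 1997) and to the Weierstrass preparation theorem. Sign-conforming decompositions go back to Rockafellar (1969), and were used for coordinate descent by Tseng and Yun (2009). Decompositions that depend on the corrections already made are used by Badea (2006).

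## 2. Problem Formulation

Fix $r\ge1$, and choose the unit of time so that $T$ is a positive integer. Let $H=H^r[0,T]\subset C^{r-1}[0,T]$, with the norm in (1). The letter $C$ denotes constants depending only on $r$. The *jet* of $y$ at $t$ is $(y(t),\dots,y^{(r-1)}(t))$.

Write $z\sqsubseteq e$ if $z(t)$ lies between $0$ and $e(t)$ for every $t$. A convex, lower semicontinuous function $G:H\to(-\infty,\infty]$ is called *pointwise* if

$$G(y+z)+G(y+e-z)\le G(y)+G(y+e)\qquad\text{whenever } y,z,e\in H,\ z\sqsubseteq e. \tag{2}$$

The following functions, and their sums, are pointwise.

(i) The indicator of $\{a\le y\le b\}$, equal to $0$ on this set and $\infty$ elsewhere. The extended-real functions $a,b$ are arbitrary.

(ii) The indicator of a prescribed jet at a time $t_0$. Indeed, if $e$ has zero jet at $t_0$ and $|z|\le|e|$, then $z=o(|t-t_0|^{r-1})$, so $z$ also has zero jet there.

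(iii) Any convex, lower semicontinuous function of one value $y(t_0)$.

At level $j\ge0$, the nodes $t_{j\nu}=\nu h_j$, with $h_j=2^{-j}$, divide $[0,T]$ into closed cells. Let $S_j$ be the space of $C^{r-1}$ functions that are polynomials of degree at most $3r-1$ on each cell. The *window* $I_{j\nu}$ is the union of the one or two cells containing $t_{j\nu}$. Let $V_{j\nu}$ consist of the members of $S_j$ that vanish outside $I_{j\nu}$ and have zero jet at every other node of level $j$. Then $\dim V_{j\nu}\le3r$.

The problem is to find the minimizer $y_*$ of

$$F(y)=\tfrac12\|y-g\|^2+G(y),\qquad y\in X, \tag{3}$$

where $g\in H$ and $G$ is pointwise. Two cases are treated together.

* **Continuous time.** Here $X=H$, and we put $K=\infty$.
* **Finest level $K<\infty$.** Here $X=S_K$, and $G$ is also required to be a sum of terms, each depending only on the jet at one node of level $K$.

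A *sweep* starts from $y_0\in X$ with $G(y_0)<\infty$. For each integer $j$ with $0\le j\le K$, in increasing order, it computes

$$\begin{aligned}
w_{j\nu}&=\arg\min\{F(y_j+w):w\in V_{j\nu}\}\quad\text{for all }\nu,\\
\bar w_j&=\tfrac12\sum_\nu w_{j\nu},\qquad y_{j+1}=y_j+\lambda_j\bar w_j .
\end{aligned} \tag{4}$$

The extrapolation factor $\lambda_j\in[1,2]$ is arbitrary subject to $F(y_{j+1})\le F(y_j+\bar w_j)$. In particular $\lambda_j=1$ is always allowed. The result of the sweep is $y_+=y_{K+1}$, or $y_+=\lim y_j$ if $K=\infty$.

The analysis uses the scaled norms

$$|e|_{j,I}=\max_{0\le n<r}h_j^{\,n}\sup_I|e^{(n)}|,\qquad \|e\|_{(j)}^2=h_j^{1-2r}\sum_{I\text{ a cell of level }j}|e|_{j,I}^2 . \tag{5}$$

Equivalence of norms on polynomials gives, for $v\in S_j$ and each cell $I$ of level $j$,

$$|v^{(n)}|\le Ch_j^{-n}\sup_I|v|\quad\text{inside } I,\qquad n\ge0. \tag{6}$$

The first lemma collects estimates familiar from linear multilevel theory (Xu, 1992).

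**Lemma 1**

*Let $e\in H$.*

*(a) $\|e\|_{L_2}\le h_j^r\|e\|_{(j)}$, $\ \|e\|_{(j+s)}\le2^{rs}\|e\|_{(j)}$ for $s\ge0$, and $\|e\|_{(0)}\le C\|e\|$.*

*(b) If $v_\nu\in V_{j\nu}$, then $\|\sum v_\nu\|_{(j)}^2\le2\sum\|v_\nu\|^2$. Conversely, each $v\in S_j$ is such a sum with $\sum\|v_\nu\|^2\le C\|v\|_{(j)}^2$.*

*(c) If $v\in S_i$ and $z\in S_j$, then $|\langle v,z\rangle|\le C\,2^{-|i-j|/2}\|v\|_{(i)}\|z\|_{(j)}$.*

*(d) There are $\eta_j\in e+S_j$ with $\sum_{j\ge0}\|\eta_j\|_{(j)}^2\le C\|e\|^2$.*

**Proof**

The first two bounds in (a) follow from (5). The third is the Sobolev inequality on unit cells.

On each cell $I$ of its window, $v_\nu$ has zero jet at one end. Hence $|v_\nu|_{j,I}\le h_j^{r-1/2}\|v_\nu^{(r)}\|_{L_2(I)}$. Each cell lies in two windows, which gives the first part of (b).

Let $Q_j$ be piecewise Hermite interpolation of degree $2r-1$, matching jets at the nodes of level $j$. Given $v\in S_j$, let $v_\nu$ be the part of $Q_jv$ determined by the jet at $t_{j\nu}$, plus the restriction of $v-Q_jv$ to the cell on the right of that node, if there is one. Scaling gives the second part of (b).

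For (c), take $i\le j$ and a cell $I$ of level $i$. One integration by parts and (6) give

$$\Big|\int_Iv^{(r)}z^{(r)}\Big|\le Ch_i^{-r}|v|_{i,I}\sup_I|z^{(r-1)}|\le Ch_i^{-r}h_j^{1-r}|v|_{i,I}\Big(\sum_{I'\subset I}|z|_{j,I'}^2\Big)^{1/2},$$

where $I'$ runs over cells of level $j$. Sum over $I$ and apply the Cauchy–Schwarz inequality. The term $\int vz$ is covered by (a).

For (d), put $\eta_j=e-Q_je$ and $d_i=Q_{i+1}e-Q_ie$. Integration by parts shows that $(Q_ie)^{(r)}$ is the $L_2$ projection of $e^{(r)}$ onto piecewise polynomials of degree less than $r$. Therefore $\sum_i\|d_i^{(r)}\|_{L_2}^2\le\|e\|^2$, and $\eta_j=\sum_{i\ge j}d_i$ in $H$. Since $d_i$ has zero jet at all nodes of level $i$, every cell $I$ of level $j\le i$ satisfies

$$|d_i|_{j,I}\le h_j^{r-1}h_i^{1/2}\|d_i^{(r)}\|_{L_2(I)}.$$

Thus $\|\eta_j\|_{(j)}\le\sum_{i\ge j}2^{-(i-j)/2}\|d_i^{(r)}\|_{L_2}$, and Young's convolution inequality gives (d). Q.E.D.

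The next lemma adjusts a polynomial approximation so that it respects every zero and near-zero of the function. Let $[p]$ denote the largest modulus of a coefficient of $p$, and put $\gamma=\frac12(2r+3)^{-r}$.

**Lemma 2**

*Let $I$ be $[-1,1]$, $[0,1]$ or $[-1,0]$, and write $|e|_I=\max_{n<r}\sup_I|e^{(n)}|$. Let $e\in C^{r-1}(I)$, and let $p(x)=\sum_{n=0}^ra_nx^n$ be a real polynomial with*

$$|a_r|\le\gamma[p]. \tag{7}$$

*Then there is a polynomial $P$ of degree at most $r$ such that $P\sqsubseteq e$ on $I$ and $|e-P|_I\le C|e-p|_I$.*

**Proof**

If $p=0$, take $P=0$. Otherwise scale so that $[p]=1$, and put $\eta=e-p$ and $\delta=|\eta|_I$. If $\delta$ exceeds a fixed positive constant depending on $r$, then $P=0$ again suffices. We may therefore assume that $\delta$ is small.

Every nonzero polynomial $q=A\prod(x-\zeta_i)$ satisfies

$$[q]\le|A|\prod(1+|\zeta_i|). \tag{8}$$

Among the $r+1$ radii $2,4,\dots,2r+2$, choose $R$ such that every root of $p$ is at distance at least $1$ from the circle $|\zeta|=R$. On that circle, $|\zeta-\zeta_i|\ge(1+|\zeta_i|)/(R+2)$. Hence (8) gives $|p(\zeta)|\ge(2r+4)^{-r}$ there.

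Let $k$ be the number of roots of $p$ inside the circle, counted with multiplicity. Then $k\le r-1$, because $k=r$ would give $1\le|a_r|(2r+3)^r\le\frac12$.

Let $\mathcal B$ be the set of real polynomials $q$ of degree at most $r$ with $[q-p]\le c$. Choose $c=c(r)\le\frac12$ so small that $|q-p|<|p|$ on the circle for all $q\in\mathcal B$. By Rouché's theorem, each such $q$ has exactly $k$ roots $\zeta_1,\dots,\zeta_k$ inside the circle. As an unordered tuple, they depend continuously on $q$.

Let $\tau_i(q)$ be the point of $I$ nearest to $\zeta_i$. For $x\in I$ and $i\le k$ we have $|x-\tau_i|\le|x-\zeta_i|$. Each remaining root has modulus greater than $2$, so $|x-\zeta_i|\ge(1+|\zeta_i|)/3$. Since $[q]\ge\frac12$, inequality (8) yields

$$\prod_{i=1}^k|x-\tau_i(q)|\le C|q(x)|,\qquad x\in I. \tag{9}$$

Let $\Pi_q$ be the Hermite interpolant of $\eta$ at $\tau_1(q),\dots,\tau_k(q)$, with $\Pi_q=0$ if $k=0$. Divided differences of $\eta$ of order at most $r-1$ are continuous in their nodes and bounded by $\delta$. Newton's formula therefore shows that $\Pi_q$ is continuous in $q$, that $[\Pi_q]\le C\delta$, and that

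$$|\eta(x)-\Pi_q(x)|\le\delta\prod_{i=1}^k|x-\tau_i(q)|. \tag{10}$$

For small $\delta$, the map $q\mapsto p+\Pi_q$ sends $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $q$. Then $e-q=\eta-\Pi_q$, so (9) and (10) give

$$|e(x)-q(x)|\le C_1\delta|q(x)|,\qquad x\in I.$$

For $C_1\delta\le1$, the polynomial $P=(1-C_1\delta)q$ lies between $0$ and $e$. Also $[P-p]\le C\delta$, which gives the error bound. Q.E.D.

Condition (7) can fail. For a spline examined at a much finer scale, however, it fails at only a few nodes. This produces the small factor in the next lemma.

Let $\phi(x)$ be proportional to $\int_{|x|}^1t^{r-1}(1-t)^{r-1}dt$ for $|x|\le1$ and zero elsewhere, with $\phi(0)=1$. The functions $\phi_{j\nu}(t)=\phi(t/h_j-\nu)$ are nonnegative and sum to one. Moreover $\phi_{j\nu}P\in V_{j\nu}$ whenever $\deg P\le r$.

**Lemma 3**

*Let $k=j+s$ with $s\ge1$, and let $e=\sigma+\eta$ with $\sigma\in S_j$ and $\eta\in H$. There are $z_\nu\in V_{k\nu}$ with $z_\nu\sqsubseteq\phi_{k\nu}e$ such that*

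$$\sum_\nu\|z_\nu\|^2\le C\|e\|_{(k)}^2, \tag{11}$$

$$\Big\|e-\sum_\nu z_\nu\Big\|_{(k)}\le C_0\Big(2^{-s/2}\|\sigma\|_{(j)}+\|\eta\|_{(k)}\Big). \tag{12}$$

*The constants depend only on $r$, and in particular not on $s$.*

**Proof**

Put $\varepsilon=2^{-s}$. On the window $I_{k\nu}$, use the variable $x=(t-t_{k\nu})/h_k$. Let $\beta_\nu$ be the largest value of $|\sigma|_{j,I}$ over the cells of level $j$ containing $t_{k\nu}$. By (6), the $n$th derivative of $\sigma$ with respect to $x$ is bounded on each piece of the window by $C\varepsilon^n\beta_\nu$.

We choose a polynomial $P_\nu\sqsubseteq e$ on each window, in three cases.

*Case 1: $t_{k\nu}$ is a node of level $j$.* Apply Lemma 2 with the Taylor polynomial of $\sigma$ of degree $r-1$, which satisfies (7). This gives

$$|e-P_\nu|_{k,I_{k\nu}}\le C\big(\varepsilon^r\beta_\nu+|\eta|_{k,I_{k\nu}}\big). \tag{13}$$

At every other node, $\sigma$ is a single polynomial on the window. Let $p=\sum_{n\le r}a_nx^n$ be its Taylor polynomial of degree $r$.

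*Case 2: $p$ satisfies (7).* Lemma 2 gives (13) with $\varepsilon^{r+1}$ in place of $\varepsilon^r$.

*Case 3: $p$ violates (7).* Then $[p]<|a_r|/\gamma\le C\varepsilon^r\beta_\nu$, so $P_\nu=0$ satisfies (13).

Case 3 occurs at no more than $C$ nodes in each cell of level $j$. To see this, note that $\gamma|a_0|<|a_r|$, so $\sigma$ is not the zero polynomial on the cell. If $a_0=0$, the node is a root. Otherwise write $\sigma=a_0\prod(1-x/x_i)$, which gives

$$|a_r|\le\binom{3r-1}{r}|a_0|\,\big(\min_i|x_i|\big)^{-r}.$$

Hence $\min|x_i|\le C$. In either event the node lies within $Ch_k$ of one of the at most $3r-1$ complex roots of that polynomial.

Put $z_\nu=\phi_{k\nu}P_\nu$. Since $|z_\nu|\le|e|$, inequality (6) gives (11). Applying Leibniz's rule to $e-\sum z_\nu=\sum\phi_{k\nu}(e-P_\nu)$ gives

$$\Big\|e-\sum z_\nu\Big\|_{(k)}^2\le Ch_k^{1-2r}\big(\varepsilon^{2r}+\varepsilon^{-1}\varepsilon^{2r+2}\big)\sum_I|\sigma|_{j,I}^2+C\|\eta\|_{(k)}^2,$$

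where $I$ runs over the cells of level $j$. Since $h_k=\varepsilon h_j$, this proves (12). Q.E.D.

The main result can now be stated.

**Theorem 1**

*For each $r\ge1$ there is $\theta=\theta(r)<1$ with the following property. For every problem (3), in continuous time or with any finest level $K$, and every $y_0\in X$ with $G(y_0)<\infty$, the sweep (4) is well defined and*

$$F(y_+)-F(y_*)\le\theta\,\big(F(y_0)-F(y_*)\big). \tag{14}$$

*Repeated sweeps therefore converge in norm to $y_*$, at a linear rate independent of $g$, $G$, $T$ and $K$.*

**Proof**

Strong convexity and lower semicontinuity give existence and uniqueness of $y_*$ and of every $w_{j\nu}$. Put

$$\Delta_0=F(y_0)-F(y_*),\qquad e=y_*-y_0,\qquad w_j=y_{j+1}-y_j .$$

Then $\|e\|^2\le2\Delta_0$.

*Step 1: the decrease at each level.* Define

$$D_{j\nu}=F(y_j)-F(y_j+w_{j\nu}),\qquad D_j=\sum_\nu D_{j\nu},\qquad D=\sum_jD_j .$$

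If $uv=0$ everywhere, then $v\sqsubseteq v-u$. Applying (2) at the point $y+u$ gives

$$G(y+u+v)+G(y)\le G(y+u)+G(y+v).$$

Distinct corrections $w_{j\nu}$ with even $\nu$ have zero product and are orthogonal. Adding all of them therefore lowers $F$ by at least the sum of their $D_{j\nu}$. The same is true for odd $\nu$. The midpoint of the two resulting points is $y_j+\bar w_j$, so

$$F(y_{j+1})\le F(y_j)-\tfrac12D_j .$$

Strong convexity gives $\|w_{j\nu}\|^2\le2D_{j\nu}$. By Lemma 1(b),

$$\sum_j\|w_j\|_{(j)}^2\le4D\le8\Delta_0. \tag{15}$$

Lemma 1(c) now shows that $\sum w_j$ converges in $H$, so $y_+$ exists. With $\Delta_+=F(y_+)-F(y_*)$, lower semicontinuity gives

$$D\le2(\Delta_0-\Delta_+). \tag{16}$$

*Step 2: a comparison sequence.* Fix $s=s(r)\ge1$ with $C_02^{-s/2}\le\frac12$. We construct $z_{k\nu}\in V_{k\nu}$ recursively, using the notation

$$z_k=\sum_\nu z_{k\nu},\qquad \tilde y_0=y_*,\qquad \tilde y_{k+1}=\tilde y_k-z_k,\qquad e_k=\tilde y_k-y_k,\qquad \rho_k=e_k-z_k .$$

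Thus $e_{k+1}=\rho_k-w_k$ and $\rho_k\in e+S_k$. Let $\eta_j$ be given by Lemma 1(d). There are three rules.

* If $k<K$ is a positive multiple of $s$, put $j=k-s$ and apply Lemma 3 to
$$e_k=\sigma+\eta,\qquad \sigma=\rho_j-\eta_j\in S_j,\qquad \eta=\eta_j-\sum_{i=j}^{k-1}w_i .$$
* At every other $k<K$, put $z_{k\nu}=0$.
* If $k=K<\infty$, decompose $z_K=e_K\in S_K$ by Lemma 1(b).

Under the first rule, (12) and Lemma 1(a) give

$$\|\rho_{j+s}\|_{(j+s)}\le\tfrac12\|\rho_j\|_{(j)}+C\Big(\|\eta_j\|_{(j)}+\sum_{i=j}^{j+s-1}\|w_i\|_{(i)}\Big). \tag{17}$$

For $K>0$ the recursion starts from $\rho_0=e$. By (15) and Lemma 1(a),(d), the sum of $\|\rho_j\|_{(j)}^2$ over the multiples $j<K$ of $s$ is therefore at most $C\Delta_0$.

For any integer $1\le k\le K$, let $j$ be the largest multiple of $s$ below $k$. Then $e_k=\rho_j-\sum_{i=j}^{k-1}w_i$. Together with $e_0=e$ and Lemma 1(a), this gives $\sum_k\|e_k\|_{(k)}^2\le C\Delta_0$. Using (11) and Lemma 1(b), we obtain

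$$Z^2:=\sum_{k,\nu}\|z_{k\nu}\|^2\le C\Delta_0,\qquad \sum_k\|z_k\|_{(k)}^2\le2Z^2. \tag{18}$$

If $K<\infty$, put $\bar y=y_K$, so that $\tilde y_{K+1}=\bar y$. If $K=\infty$, put $\bar y=y_+$. In that case $\sum z_k$ converges in $H$ by Lemma 1(c), and $e_k\to0$ in $L_2$ by Lemma 1(a). Hence $\tilde y_k\to\bar y$ in $H$. In both cases

$$\sum_kz_k=y_*-\bar y,\qquad F(y_+)\le F(\bar y). \tag{19}$$

*Step 3: the terms in $G$ telescope.* We claim that all the values below are finite and that

$$\sum_\nu\big(G(y_k+z_{k\nu})-G(y_k)\big)\le G(\tilde y_k)-G(\tilde y_{k+1}). \tag{20}$$

For $k<K$ we have $z_{k\nu}\sqsubseteq\phi_{k\nu}e_k$. Since the $\phi_{k\nu}$ are a partition of unity,

$$z_{k\nu}\sqsubseteq e_k-\sum_{\nu'<\nu}z_{k\nu'} .$$

Apply (2) at $y_k$ for each $\nu$ in turn, and add. This proves (20), with finiteness following by induction from $G(y_*)<\infty$.

For $k=K$, the function $z_{K\nu}$ has the jet of $e_K$ at its own node and zero jet at all other nodes. Then (20) is an equality, by the assumed form of $G$.

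*Step 4: conclusion.* For $0<\tau\le1$, the definition of $w_{k\nu}$ and the convexity of $G$ give

$$\begin{aligned}
-D_{k\nu}&\le F(y_k+\tau z_{k\nu})-F(y_k)\\
&\le\tau\langle y_k-g,z_{k\nu}\rangle+\tfrac12\tau^2\|z_{k\nu}\|^2+\tau\big(G(y_k+z_{k\nu})-G(y_k)\big).
\end{aligned}$$

Sum over $k$ and $\nu$, using (20) and, if $K=\infty$, lower semicontinuity. The result is

$$-D/\tau\le\sum_k\langle y_k-g,z_k\rangle+\tfrac12\tau Z^2+G(y_*)-G(\bar y). \tag{21}$$

Now $y_k=\bar y-\sum_{k\le i<K}w_i$. By Lemma 1(c), (15), (18) and (19), the sum in (21) converges and satisfies

$$\sum_k\langle y_k-g,z_k\rangle\le\langle\bar y-g,y_*-\bar y\rangle+C\sqrt D\,Z .$$

The inner product on the right is at most $\frac12\|y_*-g\|^2-\frac12\|\bar y-g\|^2$. Consequently

$$\Delta_+\le F(\bar y)-F(y_*)\le D/\tau+\tfrac12\tau Z^2+C\sqrt D\,Z\le CD/\tau+\tau Z^2 .$$

By (18), we can choose $\tau=\tau(r)$ so that $\tau Z^2\le\frac12\Delta_0$. Then (16) gives

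$$\Delta_+\le\tfrac12\Delta_0+C_2(\Delta_0-\Delta_+),$$

with $C_2$ depending only on $r$. This is (14), with $\theta=(C_2+\frac12)/(C_2+1)$. Norm convergence follows from $\|y-y_*\|^2\le2(F(y)-F(y_*))$. Q.E.D.

When $G$ is an indicator, every iterate is feasible. A continuous-time sweep may then be stopped after finitely many levels while retaining the factor $(1+\theta)/2$, although the number of levels needed depends on the data. The windows of one level can be processed in parallel. The proof does not give a realistic numerical value for $\theta$.

To treat other costs, let $X=X_1\times\dots\times X_m$ and $G(y)=\sum G_i(y_i)$. Each pair $(X_i,G_i)$ is as in (3), with its own order $r_i$. Order zero is also allowed. In that case $X_i$ is $L_2$ or a space of step functions, and $G_i$ is the indicator of measurable bounds imposed almost everywhere. A sweep then means exact minimization by clipping, and $\theta(0)=0$.

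Given a continuous quadratic function $f$ on $X$ and a point $y^k$, form

$$\Psi_k(y)=f(y^k)+f'(y^k)(y-y^k)+\tfrac M2\|y-y^k\|^2+G(y). \tag{22}$$

Minimizing $\Psi_k$ separates into $m$ problems of the form (3). Let $y^{k+1}$ be the result of one sweep on each, started from $y^k$.

**Theorem 2**

*Suppose that $G$ is infinite outside a closed linear variety $Y$, and that*

$$\alpha\|v\|^2\le f''(v,v)\le M\|v\|^2 \tag{23}$$

*for all $v$ parallel to $Y$, where $0<\alpha\le M$. Let $G(y^0)<\infty$, let $y_*$ minimize $\Phi=f+G$, and put $\theta=\max_i\theta(r_i)$. Then*

$$\tfrac\alpha2\|y^k-y_*\|^2\le\Phi(y^k)-\Phi(y_*)\le\Big(1-(1-\theta)\frac\alpha M\Big)^k\big(\Phi(y^0)-\Phi(y_*)\big). \tag{24}$$

**Proof**

Put $v=y_*-y^k$ and $\tau=\alpha/M$. Convexity of $G$ and (23) give

$$\begin{aligned}
\Psi_k(y^k+\tau v)&\le\Phi(y^k)+\tau\Big(f'(y^k)v+\tfrac\alpha2\|v\|^2+G(y_*)-G(y^k)\Big)\\
&\le\Phi(y^k)-\tau\big(\Phi(y^k)-\Phi(y_*)\big).
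\end{aligned}$$

By Theorem 1, the sweeps achieve at least the fraction $1-\theta$ of the largest possible decrease of $\Psi_k$. Since $\Phi\le\Psi_k$, with equality at $y^k$, the second inequality in (24) follows. The first is strong convexity. Q.E.D.

## 3. Illustrative Applications

The constants in (23) describe the problem without its bounds. It remains to identify them in particular cases.

### 3.1 Minimum Norm Problems

Let $L=(L_1,\dots,L_m)$ be a nonzero bounded map from a Hilbert space into $X$, with closed range and pseudo-inverse $L^+$. Consider

$$\min\{\|x\|^2:\ L_ix+c_i\in\mathcal C_i,\ 1\le i\le m\}. \tag{25}$$

Assume that the sets $\mathcal C_i$ are nonempty, that their indicators are admissible in Theorem 2, and that $\prod\mathcal C_i\subset c+\operatorname{ran}L$. That theorem applies with

$$f(y)=\tfrac12\|L^+(y-c)\|^2,\qquad \alpha=\|L\|^{-2},\qquad M=\|L^+\|^2 .$$

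The points $x^k=L^+(y^k-c)$ are feasible and converge linearly in norm. As in Owens and Jones (1977), each is the exact solution of an equality constrained minimum norm problem.

### 3.2 Linear Quadratic Control with Output Bounds

Consider the time-invariant system and criterion

$$\dot x=Ax+Bu,\qquad x(0)=x_0,\qquad u(t)\in\mathbb R^\ell,$$

$$J(u)=\tfrac12x(T)^TQ_Tx(T)+\tfrac12\int_0^T(x^TQx+u^TRu)\,dt, \tag{26}$$

with $Q,Q_T\ge0$ and $R>0$. A bounded linear functional may be added to $J$. The constraints are

$$a_i(t)\le y_i(t)\le b_i(t),\qquad y_i=c_ix+d_iu,\qquad 1\le i\le m. \tag{27}$$

If $d_i\ne0$, put $r_i=0$ and $E_i=d_i$, and take the bounds to be measurable and imposed almost everywhere. Otherwise let $r_i$ be the least positive integer for which $E_i=c_iA^{r_i-1}B\neq0$.

**Rank condition.** *The orders $r_i$ exist, and the rows $E_1,\dots,E_m$ are linearly independent.*

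Append unconstrained outputs of order zero until these rows form an invertible $\ell\times\ell$ matrix $E$. Let $W$ have rows $c_iA^{r_i}$, and put $v_i=y_i^{(r_i)}$. Then $v=Wx+Eu$, so

$$\dot x=(A-BE^{-1}W)x+BE^{-1}v,\qquad u=E^{-1}(v-Wx). \tag{28}$$

Thus $u\mapsto y$ is an affine isomorphism from $L_2$ onto the variety $Y\subset\prod H^{r_i}$ defined by the initial jets $y_i^{(n)}(0)=c_iA^nx_0$, $n<r_i$.

Define $f(y)=J(u)$ through (28), and include both the bounds and the initial jets in $G$. Terminal jets may be included too. Because $R>0$, inequality (23) holds, and Theorem 2 gives the following result.

**Corollary 1**

*Under the rank condition, iteration (22), started from any feasible control, converges linearly in $L_2$ to the optimal control of (26)–(27). The factor in (24) depends only on the system, output and cost matrices and on $T$. It is independent of $x_0$ and of the bounds.*

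The factor can also be independent of $T$. Suppose that $m=\ell$, all $r_i\ge1$, the zero dynamics are exponentially stable, and $J=\frac12\int(|y|^2+|u|^2)dt$. In normal form (Isidori, 1995), the state consists of the jets $\xi$ and of a stable system driven by $\xi$. Variations therefore satisfy

$$\|v-Eu\|_{L_2}\le c\|\xi\|_{L_2}\le\tfrac12\|v\|_{L_2}+c'\|y\|_{L_2},$$

where the last step is interpolation on unit cells. The constants $c,c'$ do not depend on $T$, so $\alpha$ and $M$ can be chosen independently of $T$.

### 3.3 Computation on a Mesh

Restrict each output of positive order to its space $S_K$, with bounds imposed at the nodes. Restrict each output of order zero to step functions, with one pair of bounds per cell. There are $N=2^KT$ cells, and (23) holds with the same constants.

Precompute the transition and cost matrices of (28) over one cell. One forward and one backward recursion then evaluate $f'$ in $O(N)$ operations.

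A window problem at level $j$ is a strictly convex quadratic programme with at most $3r_i$ variables and $O(2^{K-j})$ linear constraints. It is assembled in $O(2^{K-j})$ operations. In fixed dimension, such a programme can be solved in a number of arithmetic operations linear in the number of constraints (Megiddo, 1984). Each of the $K+1$ levels therefore costs $O(N)$ when $\lambda_j=1$.

**Corollary 2**

*For a fixed system, cost and horizon satisfying the rank condition, the excess cost of any feasible point of the discrete problem is reduced by a factor $\epsilon\in(0,\frac12]$ in*

$$O\big(N\log N\,\log(1/\epsilon)\big)$$

*operations of exact arithmetic, uniformly in the bounds.*

If the discrete problem is feasible, a starting point is found in $O(N)$ operations. Take splines with the prescribed jets, and move their nodal values into the bounds by adding multiples of the $\phi_{K\nu}$.

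### 3.4 Trend Filtering and Shape Constrained Regression

Let $d\in\mathbb R^n$, with $n>r$, and let $\mathcal D$ be the $(n-r)\times n$ matrix of $r$th differences. Let $\mathcal C$ be a product of closed intervals containing zero. Consider

$$\min_\xi\ \tfrac12|\xi-d|^2+\sup_{v\in\mathcal C}v^T\mathcal D\xi . \tag{29}$$

Symmetric intervals give $\ell_1$ trend filtering (Kim, Koh, Boyd and Gorinevsky, 2009). Half-lines give monotone regression for $r=1$ and convex regression for $r=2$.

**Corollary 3**

*For fixed $r$ and $0<\epsilon\le\frac12$, the solution $\xi_*$ of (29) can be computed to Euclidean accuracy $\epsilon|d|$ in $O(n\log n\,\log(1/\epsilon))$ operations of exact arithmetic, uniformly in $d$ and $\mathcal C$.*

**Proof**

By duality, $\xi_*=d-\mathcal D^Tv_*$, where $v_*$ minimizes $|d-\mathcal D^Tv|^2$ over $\mathcal C$.

Take $T=1$ and $h=2^{-K}$, where $2^K$ is the least power of two not below $n+r$. For $y\in S_K$, put $v_i(y)=y((i+r)h)$ for $0\le i<n-r$. Let $Y$ be the subspace on which all other nodal values vanish, and extend nodal data by zero beyond $t=1$. On $Y$, the entries of $\mathcal D^Tv(y)$ are, up to sign, the $r$th differences of the nodal data. Hence

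$$|\mathcal D^Tv(y)|^2\le Ch^{2r-1}\|y\|^2. \tag{30}$$

Let $p_\nu$ be the polynomial of degree less than $r$ interpolating these data at the nodes $\nu,\dots,\nu+r-1$. Put $\mathcal Ey=\sum\phi_{K\nu}p_\nu\in S_K$. This function has the same nodal values as $y$.

On the cell to the right of node $\nu$, it equals $p_\nu+\phi_{K,\nu+1}(p_{\nu+1}-p_\nu)$. The polynomial $p_{\nu+1}-p_\nu$ vanishes at the nodes $\nu+1,\dots,\nu+r-1$. At node $\nu+r$ it equals the $r$th difference starting at $\nu$. Also, $\mathcal Ey$ has zero jet at $0$ when $y\in Y$. Scaling and Poincaré's inequality give

$$h^{2r-1}\|\mathcal Ey\|^2\le C|\mathcal D^Tv(y)|^2,\qquad y\in Y. \tag{31}$$

By (30) and (31), the function

$$f(y)=\tfrac12|d-\mathcal D^Tv(y)|^2+\tfrac12h^{2r-1}\|y-\mathcal Ey\|^2$$

satisfies (23) with $M/\alpha\le C$. Let $G$ be the indicator of the nodal conditions $y\in Y$ and $v(y)\in\mathcal C$. Since $\mathcal E^2=\mathcal E$, the minimum of $f+G$ is $\frac12|\xi_*|^2$. For feasible $y$, the projection inequality gives

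$$\tfrac12|d-\mathcal D^Tv(y)-\xi_*|^2\le f(y)-\tfrac12|\xi_*|^2 .$$

Start from $y^0=0$, whose excess cost is at most $\frac12|d|^2$. Theorem 2 and the operation count of section 3.3 complete the proof. Q.E.D.

## 4. Illustrative Examples

### 4.1 A Double Integrator in a Corridor

Let $\ddot y=u$ on $[0,1]$, with prescribed initial and final states, and minimize $\frac12\int u^2dt$. This is the plant of the numerical example in Owens and Jones (1977). Add any feasible corridor $a(t)\le y(t)\le b(t)$.

Variations vanish at both ends, so $\|v\|_{L_2}\le\pi^{-2}\|\ddot v\|_{L_2}$. Thus (23) holds with $M=1$ and $\alpha=(1+\pi^{-4})^{-1}>0.98$. Each subproblem has at most six unknowns, and each iteration multiplies the excess energy by at most $1-0.98(1-\theta(2))$. This remains true if the corridor is discontinuous, or closes to zero width on an arbitrary set of times.

### 4.2 A Third Order Constraint

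Consider $y^{(3)}=u$ with $y\ge0$ and $J=\int_0^T(y+\frac12u^2)dt$. For suitable initial states and horizons, the optimal trajectory has infinitely many contacts with the bound, accumulating at a finite time (Robbins, 1980).

Variations have zero initial jet, so $\|v\|_{L_2}\le T^3\|v^{(3)}\|_{L_2}$. Theorem 2 applies from any feasible start with $M=1$ and $\alpha=(1+T^6)^{-1}$. The subproblems have at most nine unknowns, and the contact structure does not enter the rate.

### 4.3 A Bound on a Derivative

Take $r=2$ and $T=1$, and let $G$ be the indicator of

$$\mathcal C=\{y:\ y(0)=\dot y(0)=0,\ \ \dot y=0\text{ on }[\tfrac12,1]\}.$$

Choose $g\in\mathcal C$ with $g(1)=1$, so that $y_*=g$, and start from zero.

Only the last window of a level can change $y(1)$. An admissible correction in that window is a polynomial which is constant near $1$ and vanishes at the left end of the cell. It is therefore zero. Every iterate has $y(1)=0$, and the method does not converge to $y_*$.

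Thus (2) cannot be replaced by convexity alone. A velocity bound by itself is covered by taking the velocity as the output. Simultaneous bounds on outputs with dependent rows $E_i$ lie outside the results of this paper.

## References

Badea L.: 2006, 'Convergence rate of a Schwarz multilevel method for the constrained minimization of nonquadratic functionals', SIAM J. Numer. Anal., 44.

Badea L.: 2014, 'Global convergence rate of a standard multigrid method for variational inequalities', IMA J. Numer. Anal., 34.

Davies P.L., Kovac A.: 2001, 'Local extremes, runs, strings and multiresolution', Ann. Statist., 29.

Dong S., Lee Y.T., Ye G.: 2021, 'A nearly-linear time algorithm for linear programs with small treewidth', Proc. 53rd ACM Symposium on Theory of Computing.

Gu Y., Song Z., Zhang L.: 2025, 'Faster algorithms for structured linear and kernel support vector machines', Proc. International Conference on Learning Representations.

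Hu Y.K., Kopotun K.A., Yu X.M.: 1997, 'Constrained approximation in Sobolev spaces', Canad. J. Math., 49.

Isidori A.: 1995, 'Nonlinear Control Systems', 3rd edition, Springer.

Kim S.-J., Koh K., Boyd S., Gorinevsky D.: 2009, '$\ell_1$ trend filtering', SIAM Review, 51.

Megiddo N.: 1984, 'Linear programming in linear time when the dimension is fixed', J. ACM, 31.

O'Donoghue B., Stathopoulos G., Boyd S.: 2013, 'A splitting method for optimal control', IEEE Trans. Control Systems Technology, 21.

Owens D.H., Jones R.P.: 1977, 'Quadratic optimization with bounded linear constraints', Research Report 66, Department of Control Engineering, University of Sheffield.

Park J.: 2024, 'Additive Schwarz methods for fourth-order variational inequalities', J. Sci. Comput.

Robbins H.: 1980, 'Junction phenomena for optimal control with state-variable inequality constraints of third order', J. Optim. Theory Appl., 31.

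Rockafellar R.T.: 1969, 'The elementary vectors of a subspace of $R^N$', in Combinatorial Mathematics and its Applications, University of North Carolina Press.

Tai X.-C.: 2003, 'Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities', Numer. Math., 93.

Tseng P., Yun S.: 2009, 'Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization', J. Optim. Theory Appl., 140.

Vanroye L., De Schutter J., Decré W.: 2023, 'A generalization of the Riccati recursion for equality-constrained linear quadratic optimal control', arXiv:2302.14836.

Xu J.: 1992, 'Iterative methods by space decomposition and subspace correction', SIAM Review, 34.
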